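# Optimal Projection Sizes for Sparse Weights on Sparse Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian random projection preserves the inner product of a fixed weight vector with every $k$-sparse input in $\mathbb R^D$, up to error $\epsilon$, using $O(N\log D)$ features, where $N=k/\epsilon^2$. Fard et al. (2012), who based a worst-case analysis of compressed regression on this property, suggested that the inner product may be better preserved when the weight vector is also sparse.

We determine how much can be gained, over all random linear projections. Suppose that inputs and weights have norm at most one and are sparse in the same known orthonormal basis, and that each fixed $s$-sparse weight vector must be handled with probability $0.9$. For $\epsilon\le 1/10$ and $2N\le D\le N^{O(1)}$, the smallest projection size is
$$\Theta\big(\min\{D,\ N\sqrt s,\ N\log(eD/k)\}\big)$$
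if the compressed weights depend linearly on the original ones, and
$$\Theta\big(N\log\min\{2s,\ D/N\}\big)$$
if they may be chosen freely. The second lower bound applies to every method that fits a linear predictor to the projected inputs.

---

Regression problems with very many features are often made tractable by projecting the inputs to a few random dimensions and fitting a linear predictor there. The projection introduces a bias, and the projection size must be large enough to control it. When this bias is averaged over the data, its behavior is well understood (Maillard and Munos 2009; LeJeune et al. 2022). Fard et al. (2012) observed that for sparse inputs the approximation error can be controlled on the entire input space, with no assumption on how the data are sampled. The price is a projection size of about $N\log D$.

Their analysis places no sparsity condition on the weights. In their experiments, however, projections were more effective when the weights were concentrated on a few coordinates, and they proposed better preservation of inner products as a possible reason. This raises a question about their bound: how far can it be improved if the weights are $s$-sparse and the projection is designed to exploit this?

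The two extremes have been studied. For dense weights and the sup norm, the optimal size follows from the widths of the Euclidean ball (Kashin 1977; Garnaev and Gluskin 1984). The related lower bounds for dimension reduction (Larsen and Nelson 2017; Alon and Klartag 2017) are counting arguments that use vectors of sparsity about $1/\epsilon^2$. The case $s=1$ concerns the rank of a matrix close to the identity (Alon 2003), and has recently been studied as the problem of reading single features from a sparse superposition (Garg, Kleinberg, and Peng 2026). There the lower bounds lose their logarithmic factor when $D$ is polynomial in $N$. For such $D$ and for $s=D^{o(1)}$, the results we know of place the projection size between order $N$ and order $N\min\{s,\log D\}$. Kunsch and Wnuk (2026) prove sharp bounds for a complementary randomized problem, in which a vector is encoded linearly and decoded arbitrarily. In our problem the decoding is linear.

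In this paper, we close the gap for polynomial $D$. The answer depends on how the compressed weights are obtained. If they are a linear image of the original weights, the logarithmic factor can be replaced by $\sqrt s$ when that is smaller. If they are chosen freely, it can be replaced by $\log 2s$. Neither result can be improved by more than a constant factor. The main difficulty is the second lower bound, which must cover every subspace and every nonlinear choice of weights in it.

## Notations and Sparsity Assumption

Vectors are written in bold lower case and matrices in bold capitals. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{Av}$ for a uniform average over indices in $\{1,\dots,D\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

We assume that inputs and weights are sparse in one known orthonormal basis, which we take to be the standard basis. Let $\mathcal X_k$ be the set of vectors in $\mathbb R^D$ with norm at most one and at most $k$ non-zero entries. Inputs lie in $\mathcal X_k$ and weights lie in $\mathcal X_s$, where $1\le s\le D$. Define
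$$\|\mathbf z\|_{(k)}=\sup_{\mathbf x\in\mathcal X_k}|\mathbf x^T\mathbf z|,$$
which is the Euclidean norm of the $k$ largest entries of $\mathbf z$ in absolute value. Given a projection $\mathbf\Phi\in\mathbb R^{D\times d}$, the predictor $\mathbf x\mapsto\mathbf x^T\mathbf\Phi\mathbf v$ has worst-case error $\|\mathbf\Phi\mathbf v-\mathbf w\|_{(k)}$ for the target $\mathbf x\mapsto\mathbf x^T\mathbf w$.

Throughout the paper,
$$0<\epsilon\le 1/10,\qquad N=k/\epsilon^2,\qquad \alpha=\epsilon/\sqrt k=N^{-1/2},\qquad D\ge 2N. \tag{1}$$

We study two projection sizes. Let $d_{\rm lin}$ be the least $d$ for which there is a random pair $\mathbf\Phi,\mathbf\Gamma\in\mathbb R^{D\times d}$ such that
$$\forall\mathbf w\in\mathcal X_s:\quad \Pr\big[\|\mathbf\Phi\mathbf\Gamma^T\mathbf w-\mathbf w\|_{(k)}\le\epsilon\big]\ge0.9. \tag{2}$$
Let $d_{\rm fit}$ be the least $d$ for which there is a random $\mathbf\Phi\in\mathbb R^{D\times d}$ such that
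$$\forall\mathbf w\in\mathcal X_s:\quad \Pr\Big[\min_{\mathbf v}\|\mathbf\Phi\mathbf v-\mathbf w\|_{(k)}\le\epsilon\Big]\ge0.9. \tag{3}$$
The distributions may depend on $D,k,s,\epsilon$, but not on $\mathbf w$. Theorem 2 of Fard et al. (2012) is a guarantee of the form (2), with $\mathbf\Gamma=\mathbf\Phi$ Gaussian. Eqn 3 concerns the smallest error available in the compressed space.

## Random Projections and Inner Product

We first note that a Gaussian projection cannot make real use of sparse weights in (2). Let $\mathbf\Phi$ have independent $\mathcal N(0,1/d)$ entries, let $\|\mathbf w\|=1$, and put $\mathbf y=\mathbf\Phi^T\mathbf w$. Since $(\mathbf I-\mathbf w\mathbf w^T)\mathbf\Phi$ is independent of $\mathbf y$, the error $\mathbf\Phi\mathbf\Phi^T\mathbf w-\mathbf w$ is distributed as
$$\frac{\|\mathbf y\|}{\sqrt d}\,\mathbf g+\Big(\|\mathbf y\|^2-1-\frac{\|\mathbf y\|}{\sqrt d}\,\mathbf g^T\mathbf w\Big)\mathbf w, \tag{4}$$
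where $\mathbf g$ is an independent standard Gaussian vector. The second term has expected norm $O(d^{-1/2})$. The law of the first does not depend on $\mathbf w$, and its expected $(k)$-norm is of order $\sqrt{k\log(eD/k)/d}$.

Our projections are built instead from the following classical construction.

**Lemma 1.** (Kautz and Singleton 1964; DeVore 2007) *Let $a\ge1$ be an integer and let $0<\mu\le D^{-1/a}$. There are $D$ unit vectors $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_D$, in dimension at most $4a^2/\mu^2$, whose pairwise inner products lie in $[0,\mu]$.*

Given a labeling $\pi:\{1,\dots,D\}\to\{1,\dots,B\}$, the *hashed code* of coherence $\mu$ is the matrix $\mathbf\Phi$ whose $i$-th row is $\mathbf e_{\pi(i)}\otimes\boldsymbol\gamma_i$. It has at most $4a^2B/\mu^2$ columns. The matrix $\mathbf\Phi\mathbf\Phi^T$ has unit diagonal. Its other entries lie in $[0,\mu]$, and vanish unless the two indices have the same label.

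A code with one label needs order $Ns$ features if its errors are bounded by the triangle inequality. Random labels reduce this to order $N\sqrt s$. Our first theorem shows that no linear scheme does better, until the Gaussian bound or the trivial bound takes over.

**Theorem 2.** *Under (1),*
$$d_{\rm lin}\ge c\min\{D,\ N\sqrt s,\ N\log(eD/k)\}.$$
*If also $D\le N^A$, then $d_{\rm lin}$ is at most $CA^2$ times the same minimum, and this is achieved with $\mathbf\Gamma=\mathbf\Phi$.*

The proof is given in the appendix.

## Bias of the Best Compressed Predictor

We now allow the compressed weights to be chosen freely. The known upper bound for dense weights is the following.

**Theorem 3.** (Kashin 1977; Garnaev and Gluskin 1984) *For $1\le d<D$, there is a $d$-dimensional subspace of $\mathbb R^D$ whose sup-norm distance from every Euclidean unit vector is at most $C\sqrt{\log(eD/d)/d}$.*

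Since $\|\mathbf z\|_{(k)}\le\sqrt k\|\mathbf z\|_\infty$, this gives $d_{\rm fit}\le CN\log(D/N)$. Our main result gives the dependence on the sparsity of the weights.

**Theorem 4.** *Under (1),*
$$d_{\rm fit}\ge cN\log\min\{2s,\ N,\ D/N\}.$$
*If also $D\le N^A$, then*
$$d_{\rm fit}\le CA^2N\log\min\{2s,\ D/N\}.$$
*In particular, for fixed $A$ and $2N\le D\le N^A$, we have $d_{\rm fit}=\Theta(N\log\min\{2s,D/N\})$.*

The proof is given in the appendix. For example, when $D=N^2$ our two theorems read
$$d_{\rm lin}=\Theta\big(N\min\{\sqrt s,\log D\}\big),\qquad d_{\rm fit}=\Theta(N\log 2s).$$
Linear schemes stop benefiting from sparsity at $s\approx\log^2D$, while free weights benefit for every $s=D^{o(1)}$.

The factor $\log s$ counts the possible magnitudes of the entries of $\mathbf w$. In the upper bound, each coordinate receives a random binary string, and an entry $w_j$ claims a prefix of length about $\log(1/w_j^2)$, as in a Shannon code. Each prefix length has its own hashed code. Entries whose claims conflict are passed to a further, cheaper round. This way of reducing the residual in rounds is borrowed from sparse recovery (Gilbert et al. 2012).

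The lower bound shows that different magnitudes cannot share their features. We draw a weight vector of random sparsity and test its approximation against Riesz products. Bounding widths by duality and averaging goes back to Gluskin (1981); see Malykhin (2022) for average widths. The obstacle here is that a nonlinear approximation can correlate with the higher-order terms of the products. The key step, Lemma 6 in the appendix, finds tests whose higher-order terms are nearly orthogonal to every $d$-dimensional subspace.

## Compressed Least-Squares Regression

The two theorems limit what can be learned from projected inputs, regardless of the sample size. Suppose we observe $\mathbf y=\mathbf X\mathbf w+\boldsymbol\zeta$. Assume that the joint law of the design $\mathbf X$, the projection $\mathbf\Phi\in\mathbb R^{D\times d}$ and the noise $\boldsymbol\zeta$ does not depend on $\mathbf w$. Assume also that $\boldsymbol\zeta$ is symmetric and independent of $(\mathbf X,\mathbf\Phi)$.

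**Corollary 5.** *Assume (1). Suppose an estimator $\hat{\mathbf v}$ satisfies $\|\mathbf\Phi\hat{\mathbf v}-\mathbf w\|_{(k)}\le\epsilon$ with probability at least $0.95$, for each $\mathbf w\in\mathcal X_s$. Then*
$$d\ge cN\log\min\{2s,N,D/N\}.$$
*If $\hat{\mathbf v}=\mathbf B\mathbf y$ for a matrix $\mathbf B$ determined by $(\mathbf X,\mathbf\Phi)$, then also*
$$d\ge c\min\{D,N\sqrt s,N\log(eD/k)\}.$$

The second case includes compressed ordinary least-squares, and compressed ridge regression with a fixed penalty.

In the other direction, suppose that each label is within $\epsilon_f$ of $\mathbf x_i^T\mathbf w$, and that $\mathbf\Phi$ is the projection from the upper bound of Theorem 4. With probability at least $0.9$, minimizing the largest absolute residual then gives residuals of at most $\epsilon+\epsilon_f$ on every training set in $\mathcal X_k$. This includes training sets chosen after $\mathbf\Phi$.

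## Discussion

Sparse weights do allow inner products to be preserved with fewer features, provided the projection is designed for them. When $D$ is polynomial in $N$, Theorems 2 and 4 give the size of this gain up to constants. They also show that the standard choice of compressed weights, $\mathbf\Phi^T\mathbf w$, can require an unbounded factor more features than the best choice, even if $\mathbf\Phi$ is optimized.

The results have a limited scope in three respects. The upper bounds need a known basis and exactly sparse weights, so they do not explain the Gaussian experiments of Fard et al. (2012). We analyze the approximation error only, and do not bound the estimation error of the new projections. We have not tried to optimize the constants, which are large.

Two questions remain open. When $D$ is superpolynomial in $N$, our lower bounds still hold but need not be tight. One may also ask for a single projection that handles all $s$-sparse weights at once, with free compressed weights. For $D=N^2$, Theorem 4 gives the lower bound $\Omega(N\log 2s)$ for that problem, while Lemma 1 and Theorem 3 give the upper bound $O(N\min\{s,\log D\})$.

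## Appendix

We use the following facts throughout. First, every square matrix satisfies the trace inequality that underlies the bounds of Welch (1974) and Alon (2003):
$$|\operatorname{tr}\mathbf W|\le\sqrt{\operatorname{rank}\mathbf W}\;\|\mathbf W\|_F. \tag{5}$$

Second, let a bar denote entrywise clipping to $[-\alpha,\alpha]$. If $\|\mathbf u-\mathbf w\|_{(k)}\le\epsilon$, then all but the $k$ largest entries of $\mathbf u-\mathbf w$ lie in $[-\alpha,\alpha]$. Since $\bar{\mathbf u}$ is the point of $[-\alpha,\alpha]^D$ nearest to $\mathbf u$, it follows that
$$\|\mathbf u-\bar{\mathbf u}\|\le\|\mathbf w\|+\epsilon. \tag{6}$$

Third, both lower bounds use the random vector
$$\mathbf w=m^{-1/2}\sum_{l=1}^m\xi_l\,\mathbf e_{j_l}, \tag{7}$$
where the indices $j_l$ and signs $\xi_l$ are independent and uniform. It satisfies $\mathbb E[\mathbf w\mathbf w^T]=\mathbf I/D$. The indices are distinct with probability at least $1-m^2/(2D)$, and in that case $\mathbf w$ is an $m$-sparse unit vector.

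**Proof of Lemma 1.** Choose a prime $q\in[a/\mu,2a/\mu]$. There are $q^a\ge D$ polynomials of degree less than $a$ over $\mathbb F_q$. Their graphs are subsets of $\mathbb F_q^2$ of size $q$, and any two share fewer than $a$ points. Take the normalized indicator vectors of $D$ of these graphs. □

**Proof of Theorem 2.**

*Upper bound.* The identity matrix achieves size $D$. By (4) and Markov's inequality, a Gaussian matrix achieves size $CN\log(eD/k)$.

For the remaining bound, take a hashed code with $B=\lceil\sqrt s\rceil$ labels, assigned independently and uniformly. Use $\mu=\alpha/20$ and $a=\lceil2A\rceil$, so that $\mu\le D^{-1/a}$. The size is at most $CA^2N\sqrt s$.

Put $S_b=\sum_{j:\pi(j)=b}|w_j|$. Then $\|\mathbf\Phi\mathbf\Phi^T\mathbf w-\mathbf w\|_\infty\le\mu\max_bS_b$, and
$$\mathbb E\max_bS_b\le\frac{\|\mathbf w\|_1}{B}+\Big(\sum_b\operatorname{Var}S_b\Big)^{1/2}\le2.$$
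So with probability at least $0.9$ the sup-norm error is at most $\alpha$, and the $(k)$-norm error is at most $\epsilon$.

*Lower bound.* We use three published facts about independent random signs $\xi_l$.

- (a) If $Z=\|\sum_l\xi_l\mathbf z_l\|$ for any norm, then $\mathbb EZ^2\le2(\mathbb EZ)^2$ (Latała and Oleszkiewicz 1994).
- (b) For a finite set of vectors $\mathbf t$, applying a 1-Lipschitz function to every entry does not increase $\mathbb E\max_{\mathbf t}\sum_l\xi_lt_l$ (Ledoux and Talagrand 1991).
- (c) If $F$ vectors have entries in $[-\alpha,\alpha]$ and pairwise Euclidean distances at least $\delta$, then $\mathbb E\max_{\mathbf t}\sum_l\xi_lt_l\ge c\min\{\delta\sqrt{\log F},\delta^2/\alpha\}$ (Talagrand 1993).

Suppose (2) holds. We may assume $1\le d\le D/400$. Let $m=\min\{s,\lfloor\sqrt{D/50}\rfloor\}$. Since $\sqrt m\ge c\min\{\sqrt s,\log(eD)\}$, it suffices to prove
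$$d\ge cN\min\{\sqrt m,\ \log(eD/k)\}. \tag{8}$$

The failure probability in (2) is at most $0.1$ for a uniformly random $\mathbf e_j$, and at most $0.11$ for the vector (7). Hence we can fix a realization $\mathbf M=\mathbf\Phi\mathbf\Gamma^T$ for which both are at most $0.21$. Put $\mathbf\Delta=\mathbf M-\mathbf I$ and $G=\{j:\|\mathbf\Delta\mathbf e_j\|_{(k)}\le\epsilon\}$, so that $|G|\ge0.79D$.

We first find many well-separated rows of $\bar{\mathbf\Delta}$. Call two indices in $G$ *close* if the corresponding rows are at distance less than $0.1\sqrt{D/d}$. Given $n$ disjoint close pairs $(i_p,i'_p)$, define the $n\times n$ matrix
$$W_{pq}=M_{i_pi_q}-M_{i'_pi_q}.$$
It has rank at most $d$, and its diagonal entries are at least $1-2\epsilon\ge0.8$.

Split $\mathbf M$ as $\bar{\mathbf\Delta}+(\mathbf M-\bar{\mathbf\Delta})$. The first part contributes rows of norm at most $0.1\sqrt{D/d}$ to $\mathbf W$. By (6), the second contributes columns of norm at most $\sqrt2(1+\epsilon)\le2$. Thus (5) gives
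$$0.8n\le\sqrt{dn}\,\big(0.1\sqrt{D/d}+2\big)\le0.2\sqrt{nD},$$
and so $n\le D/16$. Removing a maximal family of disjoint close pairs from $G$ leaves a set $G'$ of at least $D/2$ indices, no two of which are close.

Next we restrict these rows to the random indices $j_1,\dots,j_m$. For distinct $i,i'\in G'$, the variables $(\bar\Delta_{ij_l}-\bar\Delta_{i'j_l})^2$ are independent, lie in $[0,4\alpha^2]$, and have mean at least $1/(100d)$. By the Chernoff bound, their sum is at least $\delta^2:=m/(200d)$ except with probability $e^{-\theta}$, where
$$\theta=\frac{mN}{3200\,d}.$$
If $\theta\le10$, then (8) holds. Otherwise let $F=\lfloor\min\{D/(2k),e^{\theta/4}\}\rfloor\ge2$, and choose $k$ disjoint groups of $F$ indices in $G'$.

A given group fails to be pairwise $\delta$-separated with probability at most $\binom F2e^{-\theta}\le0.01$. So at least half of the groups are separated with probability at least $0.98$. Now put $Z=\|\mathbf\Delta\mathbf w\|_{(k)}$. With probability at least $1-0.21/0.4$ over the indices, we have $\Pr_\xi[Z>\epsilon]\le0.4$. Fix indices with both properties.

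By (a) and the Paley–Zygmund inequality, $\Pr_\xi[Z\ge0.1\,\mathbb E_\xi Z]\ge0.405$. Hence $\mathbb E_\xi Z\le10\epsilon$. On the other hand, $Z$ is at least $k^{-1/2}$ times the sum over groups of $\max_i(\mathbf\Delta\mathbf w)_i$. Applying (b) and (c) to each separated group gives
$$10\epsilon\ge c\sqrt{k/m}\;\min\{\delta\sqrt{\log F},\ \delta^2/\alpha\}.$$
This rearranges to $d\ge cN\min\{\log F,\sqrt m\}$. Finally, $\log F\ge c\min\{\log(eD/k),\theta\}$, and $d\ge cN\theta$ implies $d\ge cN\sqrt m$. This proves (8). □

**Proof of the upper bound in Theorem 4.** Theorem 3 gives $d_{\rm fit}\le CN\log(D/N)$. If $s>N^{1/4}$, this is also at most $CAN\log s$. It remains to achieve size $CA^2N\log2s$ when $s\le N^{1/4}$.

*The projection.* Put $\ell=\lceil\log_2s\rceil$, $\mu=\alpha/260$ and $a=\lceil4A\rceil$. For each round $t=0,\dots,\ell+1$ and each index $i$, draw an independent uniform binary string $\pi_t(i)$ of length $\ell+5$.

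For $0\le r\le\ell+5$, let $\mathbf\Phi_{t,r}$ be the hashed code of coherence $\mu2^{(t+r)/2}$ that labels $i$ by the first $r$ bits of $\pi_t(i)$. Lemma 1 applies because
$$\mu2^{(t+r)/2}\le16s\mu\le N^{-1/4}\le D^{-1/a}.$$
Let $\mathbf\Phi$ consist of all these matrices side by side. Its size is at most
$$\sum_{t,r}2^r\,\frac{4a^2}{\mu^22^{t+r}}\le\frac{8a^2(\ell+6)}{\mu^2}\le CA^2N\log2s.$$

*One round.* Round $t$ receives an $s$-sparse vector $\mathbf z=\mathbf z_t$ that depends only on earlier rounds, starting from $\mathbf z_0=\mathbf w$. For $j$ in its support, put $p_j=z_j^2/\|\mathbf z\|^2+1/s$, and let $r_j$ be the least integer with $2^{r_j}\ge32/p_j$. Then
$$0\le r_j\le\ell+5,\qquad 2^{r_j}<64/p_j,\qquad \sum_j2^{-r_j}\le1/16.$$

The *claim* of $j$ is the string formed by the first $r_j$ bits of $\pi_t(j)$. Call $j$ *blocked* if the claim of another support index is a prefix of $\pi_t(j)$. Given the earlier rounds, this has probability at most $1/16$.

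Let $\mathbf z_{t+1}$ be the restriction of $\mathbf z$ to the blocked indices, and set
$$\mathbf u_t=\sum_{j\text{ not blocked}}z_j\,\mathbf\Phi_{t,r_j}\mathbf\Phi_{t,r_j}^T\mathbf e_j.$$
This vector lies in the column space of $\mathbf\Phi$.

Among unblocked indices, no claim is a prefix of another. So each string $\pi_t(i)$ begins with at most one of their claims, and each coordinate receives at most one off-diagonal contribution. Therefore
$$\|\mathbf u_t-(\mathbf z_t-\mathbf z_{t+1})\|_\infty\le\max_j|z_j|\,\mu2^{(t+r_j)/2}\le8\mu\,2^{t/2}\|\mathbf z_t\|.$$

*All rounds.* Each index survives a round with conditional probability at most $1/16$. Hence $\mathbb E\|\mathbf z_t\|\le4^{-t}$, and $\mathbf z_{\ell+2}=\mathbf 0$ except with probability $s16^{-\ell-2}\le1/256$.

The sum of the errors of all rounds has expectation at most $8\mu\sum_t(\sqrt2/4)^t\le13\mu$. It is thus at most $260\mu=\alpha$ with probability at least $0.95$. When both events hold, $\|\sum_t\mathbf u_t-\mathbf w\|_\infty\le\alpha$, which gives (3). □

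The lower bound rests on the following lemma. It says that a low-rank matrix resembling the identity correlates with a matrix whose rows are, on average, almost orthogonal in a strong sense.

**Lemma 6.** *Let $L\ge1$ be an integer, let $1\le d\le e^{-13L}D$, and put $\psi(\rho)=(\sinh(L\rho)-L\rho)^2$. Let $\mathbf M$ be a $D\times D$ matrix of rank at most $d$ such that:*

1. *$\mathbf M=\mathbf M'+\mathbf M''$, where $|M'_{ij}|\le e^{-5L}$ for all $i,j$, and $\|\mathbf M''\|_F\le2\sqrt D$;*
2. *$\sum_{i\in I}M_{ii}\ge D/2$ for every set $I$ of at least $3D/4$ indices.*

*Then there is a $D\times D$ matrix $\mathbf T$, with rows $\mathbf t_i$ of norm at most one, such that*
$$V:=\sqrt d\,D^{-3/2}\operatorname{tr}(\mathbf M\mathbf T^T)\ge\frac1{100},\qquad d\operatorname{Av}_{i,j}\psi(\langle\mathbf t_i,\mathbf t_j\rangle)\le V.$$

**Proof.** Write $\rho_{ij}=\langle\mathbf t_i,\mathbf t_j\rangle$ and $\tilde{\mathbf M}=\sqrt{d/D}\,\mathbf M$. Among matrices with rows of norm at most one, choose $\mathbf T$ to maximize
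$$\frac1D\operatorname{tr}(\tilde{\mathbf M}\mathbf T^T)-d\operatorname{Av}_{i,j}\Big[\frac{\rho_{ij}^2}4+\frac{\psi(\rho_{ij})}2\Big].$$
The first-order conditions are
$$\tilde{\mathbf M}=\mathbf\Lambda\mathbf T+\frac dD\mathbf T\mathbf T^T\mathbf T+\mathbf K\mathbf T,\qquad K_{ij}=\frac dD\psi'(\rho_{ij}). \tag{9}$$
Here $\mathbf\Lambda$ is diagonal with entries $\lambda_i\ge0$, and $\lambda_i=0$ unless $\|\mathbf t_i\|=1$. Taking the inner product of (9) with $\mathbf T/D$ gives
$$V=\operatorname{Av}_i\lambda_i+d\operatorname{Av}_{i,j}\rho_{ij}^2+d\operatorname{Av}_{i,j}\rho_{ij}\psi'(\rho_{ij}). \tag{10}$$

The function $\psi$ is even, vanishes at zero, and has non-negative Taylor coefficients. So $\rho\psi'(\rho)\ge\psi(\rho)\ge0$, and (10) proves the second claim. By the Schur product theorem, $\mathbf K$ is positive semidefinite.

Suppose now that $V<1/100$. We will construct a matrix $\mathbf P$ that retains much of the trace of $\mathbf M$ but makes all three terms of (9) small.

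*Bounding the rows of $\mathbf K$.* For all $\rho$,
$$|\psi'(\rho)|\le L^{3/2}\big(\rho^2+\rho\psi'(\rho)\big).$$
This is immediate when $|\rho|\ge L^{-3/2}$. Otherwise $x=L|\rho|\le1$, and
$$|\psi'(\rho)|=2L(\sinh x-x)(\cosh x-1)\le Lx^5\le L^{3/2}\rho^2.$$
By (10), the average over $i$ of $\lambda_i+L^{-3/2}\sum_j|K_{ij}|$ is therefore at most $V$. Let $I$ be the set of indices at which this quantity is at most $1/25$. Then $|I|\ge3D/4$.

The principal submatrix $\mathbf H=L^{-3/2}\mathbf K_{II}$ is positive semidefinite and has absolute row sums at most one. Its spectrum lies in $[0,1]$. For $q\ge1$, the power $\mathbf H^q$ also has absolute row sums at most one, and
$$\|\mathbf H^q\|_F^2\le\operatorname{tr}\mathbf H\le d\,\psi'(1)\le d\,e^{3L}.$$
Assumption 1 now gives
$$|\operatorname{tr}(\mathbf H^q\mathbf M_{II})|\le e^{-5L}D+2\sqrt{Dd\,e^{3L}}\le3e^{-5L}D\qquad(q\ge1). \tag{11}$$

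*A polynomial filter.* Define the Chebyshev-type polynomial $p$ of degree $L$ by
$$p(\sin^2\vartheta)=\frac{\sin((2L+1)\vartheta)}{(2L+1)\sin\vartheta}.$$
Then $p(0)=1$, and on $[0,1]$ we have $|p(x)|\le1$ and $xp(x)^2\le(2L+1)^{-2}$. All roots of $p$ are positive, so its coefficients alternate in sign. Their absolute values sum to
$$p(-1)\le\frac{(1+\sqrt2)^{2L+1}}{2L+1}\le6^L.$$

Let $\mathbf P$ be $p(\mathbf H)$, padded with zeros outside $I\times I$. Then
$$\|\mathbf P\|\le1,\qquad\|\mathbf P\mathbf K\mathbf P\|\le L^{3/2}(2L+1)^{-2}\le1.$$
By assumption 2 and (11), $\operatorname{tr}(\mathbf P\mathbf M)\ge D/2-3\cdot6^Le^{-5L}D\ge D/4$. Equivalently,
$$\operatorname{tr}(\mathbf P\tilde{\mathbf M})\ge\sqrt{dD}/4. \tag{12}$$

*The contradiction.* Let $\mathbf Q$ be the orthogonal projector onto the row space of $\mathbf M$. It has rank at most $d$, and $\operatorname{tr}(\mathbf P\tilde{\mathbf M})=\operatorname{tr}(\mathbf P\tilde{\mathbf M}\mathbf Q)$. We substitute (9) and bound its three terms.

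Since $\lambda_i\le1/25$ on $I$,
$$|\operatorname{tr}(\mathbf P\mathbf\Lambda\mathbf T\mathbf Q)|\le\sqrt d\,\|\mathbf P\mathbf\Lambda\mathbf T\|_F\le\sqrt{dD}/25.$$

By (10), the Schatten 4-norm of $\mathbf T$ satisfies $\|\mathbf T\|_{S_4}^4=\sum_{i,j}\rho_{ij}^2\le D^2V/d$. Hölder's inequality for Schatten norms gives
$$\frac dD\,|\operatorname{tr}(\mathbf P\mathbf T\mathbf T^T\mathbf T\mathbf Q)|\le\frac dD\,\|\mathbf T\|_{S_4}^3\,d^{1/4}\le\sqrt{dD}\,V^{3/4}.$$

Finally, $\|\mathbf P\mathbf K^{1/2}\|\le1$, and (10) gives $\|\mathbf K^{1/2}\mathbf T\|_F^2=\sum_{i,j}K_{ij}\rho_{ij}\le DV$. Hence
$$|\operatorname{tr}(\mathbf P\mathbf K\mathbf T\mathbf Q)|\le\sqrt{dD}\,V^{1/2}.$$

With (12), these bounds give $1/4\le1/25+V^{3/4}+V^{1/2}$. This is false for $V<1/100$. □

**Proof of the lower bound in Theorem 4.** Suppose (3) holds with size $d$. Let $R=\min\{s,N,D/N\}$ and $L=\max\{1,\lfloor(\log R)/14\rfloor\}$. It suffices to show that $d\ge cLN$.

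*The hard distribution.* Draw $r$ uniformly from $\{0,\dots,L-1\}$, set $m=4^r$, and draw $\mathbf w$ as in (7). If $R<e^{14}$, then $m=1$. Otherwise each of $s$, $N$ and $D/N$ is at least $e^{14L}$. In both cases $m\le s$ and $\alpha\sqrt m\le0.1$, and the indices are distinct with probability at least $0.99$.

By averaging, we can fix a subspace $\mathcal U$ of dimension at most $d$ for which the following event has probability at least $0.89$: the indices are distinct, and some $\mathbf u\in\mathcal U$ satisfies $\|\mathbf u-\mathbf w\|_{(k)}\le\epsilon$. Choose such a $\mathbf u$ for each outcome in this event, and set $\mathbf u=\mathbf 0$ for all other outcomes. By (6), we always have
$$\|\bar{\mathbf u}\|_\infty\le\alpha,\qquad\|\mathbf u-\bar{\mathbf u}\|\le2. \tag{13}$$

*The linear part of the approximation.* Define
$$\mathbf M=D\,\mathbb E[\mathbf u\mathbf w^T],\qquad\mathbf M'=D\,\mathbb E[\bar{\mathbf u}\mathbf w^T],\qquad\mathbf M''=\mathbf M-\mathbf M'.$$
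The columns of $\mathbf M$ lie in $\mathcal U$, so its rank is at most $d$. Since $\mathbb E[|w_j|\mid r]\le\sqrt m/D$, we have $|M'_{ij}|\le\alpha2^{L-1}$. The variables $\sqrt D\,w_j$ are orthonormal, so Bessel's inequality gives
$$\|\mathbf M''\|_F^2\le D\,\mathbb E\|\mathbf u-\bar{\mathbf u}\|^2\le4D.$$

On the successful event, $\|\mathbf u-\mathbf w\|_{(m)}\le\max\{\epsilon,\alpha\sqrt m\}\le0.1$. For any index set $I$, this implies $\sum_{i\in I}u_iw_i\ge0.9-\sum_{i\notin I}w_i^2$. Hence, whenever $|I|\ge3D/4$,
$$\frac1D\sum_{i\in I}M_{ii}\ge0.89\cdot0.9-\frac14\ge\frac12.$$

If $R<e^{14}$, then $L=1$, and (5) gives $D/2\le\sqrt d\,(\alpha D+2\sqrt D)\le3\alpha D\sqrt d$. So $d\ge N/36$, as required.

Assume from now on that $R\ge e^{14L}$. If $d>e^{-13L}D$, then $d\ge e^LN$ and we are done. Otherwise Lemma 6 applies, because $\alpha2^{L-1}\le e^{-5L}$. Let $\mathbf T$ and $V$ be given by that lemma, and write $\rho_{ii'}=\langle\mathbf t_i,\mathbf t_{i'}\rangle$.

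*Riesz products.* Put $\tau_{ij}=\sqrt{LD}\,T_{ij}$, so that $\operatorname{Av}_j\tau_{ij}\tau_{i'j}=L\rho_{ii'}$. For each row $i$ and each scale $m=4^r$, let
$$\kappa_i=\kappa_i(r)=1+m\operatorname{Av}_j\big(|\tau_{ij}|/\sqrt m-1\big)_+.$$
For every $x\ge0$,
$$\sum_{r\ge0}4^r(x2^{-r}-1)_+\le x\sum_{r:\,2^r<x}2^r\le2x^2.$$
Therefore $\sum_r(\kappa_i(r)-1)\le2\operatorname{Av}_j\tau_{ij}^2\le2L$. Since $r$ is uniform over $L$ values,
$$\mathbb E\kappa_i\le3. \tag{14}$$
This is the step that uses many different sparsities.

Define a random vector $\mathbf h$ by
$$h_i=\frac{\kappa_i}2\Big[\prod_{l=1}^m(1+\theta_{il})-\prod_{l=1}^m(1-\theta_{il})\Big],\qquad\theta_{il}=\frac{\xi_l\,\tau_{ij_l}}{\kappa_i\sqrt m}.$$
Given $r$, the factors in each product are independent. Averaging first over the sign, and then using $\kappa_i\ge1$, we get
$$\mathbb E\big[|1\pm\theta_{il}|\,\big|\,r\big]=1+\operatorname{Av}_j\Big(\frac{|\tau_{ij}|}{\kappa_i\sqrt m}-1\Big)_+\le1+\frac{\kappa_i-1}{\kappa_im}\le1+\frac1m.$$
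Together with (14), this gives
$$\mathbb E|h_i|\le3e\le9. \tag{15}$$

Expanding the products shows that
$$\mathbf h=\sqrt{LD}\,\mathbf T\mathbf w+\mathbf z,$$
where $\mathbf z$ collects the terms of odd degree at least three in the signs. Distinct monomials in the signs are orthogonal, so
$$\mathbb E[z_iz_{i'}\mid r]=\sum_{q\ge3,\ q\text{ odd}}\binom mq(\kappa_i\kappa_{i'})^{1-q}\Big(\frac{L\rho_{ii'}}m\Big)^q.$$
It follows that $|\mathbb E[z_iz_{i'}]|\le\sqrt{\psi(\rho_{ii'})}$. The same expansion, with the linear term included, gives $\mathbb Eh_i^2\le\sinh L\le e^L$.

Let $\mathbf\Pi$ be the orthogonal projector onto $\mathcal U$. By Cauchy–Schwarz and Lemma 6,
$$\mathbb E\|\mathbf\Pi\mathbf z\|^2\le\|\mathbf\Pi\|_F\,\big\|\mathbb E[\mathbf z\mathbf z^T]\big\|_F\le D\sqrt{d\operatorname{Av}_{i,i'}\psi(\rho_{ii'})}\le D\sqrt V. \tag{16}$$

*Conclusion.* By the definitions of $\mathbf M$ and $V$, and because $\mathbf u\in\mathcal U$,
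$$V\sqrt{L/d}=\frac1D\,\mathbb E\big\langle\mathbf u,\sqrt{LD}\,\mathbf T\mathbf w\big\rangle=\frac1D\,\mathbb E\big[\langle\bar{\mathbf u},\mathbf h\rangle+\langle\mathbf u-\bar{\mathbf u},\mathbf h\rangle-\langle\mathbf u,\mathbf\Pi\mathbf z\rangle\big].$$
We bound the three terms using (13).

- By (15), the first is at most $9\alpha$.
- The second is at most $2e^{L/2}/\sqrt D$, which is at most $\alpha$ because $D\ge e^{14L}N$.
- Since $\|\mathbf u\|\le\alpha\sqrt D+2\le2\alpha\sqrt D$, Eqn 16 bounds the third by $2\alpha V^{1/4}$.

Thus $V\sqrt{L/d}\le10\alpha(1+V^{1/4})$. For $V\ge1/100$ we have $V/(1+V^{1/4})\ge1/132$. Hence $d\ge LN/1320^2$. □

**Proof of Corollary 5.** The hypothesis implies (3), so the first bound follows from Theorem 4.

For the second, put $\mathbf\Gamma=(\mathbf B\mathbf X)^T$. The error vector is $(\mathbf\Phi\mathbf\Gamma^T\mathbf w-\mathbf w)+\mathbf\Phi\mathbf B\boldsymbol\zeta$. Suppose its first term has $(k)$-norm greater than $\epsilon$. By the triangle inequality, the estimator then fails for at least one of $\pm\boldsymbol\zeta$, and hence with conditional probability at least $1/2$. So the first term exceeds $\epsilon$ with probability at most $0.1$. This is (2), and Theorem 2 applies. □

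## References

Alon, N. 2003. Problems and results in extremal combinatorics I. *Discrete Mathematics* 273:31–53.

Alon, N., and Klartag, B. 2017. Optimal compression of approximate inner products and dimension reduction. In *Proceedings of FOCS*.

DeVore, R. 2007. Deterministic constructions of compressed sensing matrices. *Journal of Complexity* 23:918–925.

Fard, M. M.; Grinberg, Y.; Pineau, J.; and Precup, D. 2012. Compressed least-squares regression on sparse spaces. In *Proceedings of AAAI*.

Garg, N.; Kleinberg, J.; and Peng, K. 2026. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.

Garnaev, A., and Gluskin, E. 1984. On widths of the Euclidean ball. *Soviet Mathematics Doklady* 30:200–204.

Gilbert, A.; Li, Y.; Porat, E.; and Strauss, M. 2012. Approximate sparse recovery: Optimizing time and measurements. *SIAM Journal on Computing* 41:436–453.

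Gluskin, E. 1981. On some finite-dimensional problems in the theory of widths. *Vestnik Leningrad University*.

Kashin, B. 1977. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya* 11:317–333.

Kautz, W., and Singleton, R. 1964. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10:363–377.

Kunsch, R., and Wnuk, M. 2026. Sharp bounds for non-adaptive randomized approximation of high-dimensional vectors. arXiv:2608.00148.

Larsen, K. G., and Nelson, J. 2017. Optimality of the Johnson–Lindenstrauss lemma. In *Proceedings of FOCS*.

Latała, R., and Oleszkiewicz, K. 1994. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica* 109:101–104.

Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

LeJeune, D.; Patil, P.; Javadi, H.; Baraniuk, R.; and Tibshirani, R. 2022. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.

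Maillard, O., and Munos, R. 2009. Compressed least-squares regression. In *Advances in Neural Information Processing Systems*.

Malykhin, Y. 2022. Widths and rigidity. arXiv:2205.03453.

Talagrand, M. 1993. Regularity of infinitely divisible processes. *Annals of Probability* 21:362–432.

Welch, L. 1974. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory* 20:397–399.
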